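# The Complexity of DC-Switching Problems with One or Two Line Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** This report studies line switching in the Linear DC model when the lines are all alike, or nearly so. The main result determines the approximation exponent of the maximum switching flow (MSF) on networks with $n$ buses, $m$ identical lines and no minimum demands. Approximating it within $n^{2/5-\epsilon}$ or $m^{1/3-\epsilon}$ is NP-hard, even with one generator and one load, while the factor $O(\min\{n^{2/5},m^{1/3}\})$ is achievable in polynomial time. For planar networks of this kind the exponent of $n$ is $1/3$. We also show that feasibility on cacti is polynomial when all capacities are equal. With capacities $1$ and $2$ it is strongly NP-complete, even for unit susceptances and maximum degree $3$.

## 1 Introduction

Switching off a line of a power network can increase the load that the network serves. Lehmann, Grastien and Van Hentenryck [LGV14] studied three resulting problems in the Linear DC model: meeting a given demand (FEAS), serving as much load as possible (MSF), and meeting the demand at least cost (OTS). They showed that MSF cannot be approximated within $2^{(\log n)^{1-\epsilon}}$ unless NP has quasi-polynomial algorithms. That reduction uses two generators, two loads, a minimum demand, and line parameters that depend on $n$. They also showed that FEAS is strongly NP-hard on planar networks of maximum degree 3, and NP-hard on cacti of maximum degree 3 by a reduction from Subset Sum.

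The same authors proved that computing the MSF exactly is NP-hard on planar networks with identical lines [LGV15]. Kocuk et al. [KJD+16] proved that feasibility is NP-complete on series-parallel networks with one generator and one load. Grastien et al. [GRW+18] gave algorithms for restricted graph classes, including a 2-approximation on cacti. Wallisch et al. [WBHK26] obtained polynomial inapproximability for a different reconfiguration problem, finding a spanning tree of minimum loss. We know of no published lower bound for approximating MSF that is stronger than the one in [LGV14].

Our main result, Theorem 3, raises that bound to $n^{2/5-\epsilon}$ and weakens the assumption to P $\ne$ NP. It needs one generator, one load and no minimum demand, and every line has capacity and susceptance 1. The hardness therefore comes from the topology alone. The key construction is a *crossing network*, which can carry a large flow along either of two routes, but not along both and not from one route to the other.

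Theorem 4 shows that the exponent is optimal for identical lines without minimum demands. It remains optimal when the line parameters vary within a constant factor. The algorithm adapts the edge-removal technique of Christiano et al. [CKM+11].

For cacti we strengthen weak NP-hardness to strong NP-hardness, using only two line types. Two capacity values are necessary for this unless P = NP.

Table 1 lists the results. A star means that the number is unrestricted, and the MSF rows assume that there are no minimum demands.

| problem | graph structure | lines | loads | generators | complexity | reference |
|---|---|---|---|---|---|---|
| FEAS | cacti, degree $\le3$ | two types | * | * | strongly NP-complete | Theorem 1 |
| FEAS | cacti | equal capacities | * | * | polynomial | Theorem 2 |
| MSF | arbitrary | identical | 1 | 1 | NP-hard within $n^{2/5-\epsilon}$, $m^{1/3-\epsilon}$ | Theorem 3 |
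| MSF | arbitrary | identical | * | * | factor $5\min\{n^{2/5},m^{1/3}\}$ | Theorem 4 |
| MSF | planar | identical | 1 | 1 | NP-hard within $n^{1/3-\epsilon}$ | Theorem 5 |
| MSF | planar | identical | * | * | factor $O(n^{1/3})$ | Theorem 5 |
| OTS, costs $1$ and $\gamma$ | planar | identical | 1 | 2 | NP-hard within $\gamma-\epsilon$ | Corollary 1 |

*Table 1: Overview of the results.*

## 2 Definitions

This section recalls the model of [LGV14]. We reverse the sign of the phase angles, so that power flows towards smaller angles.

### 2.1 Linear DC Network

**Definition 1.** A *Linear DC network* $\mathcal N$ is a simple graph with $n$ *buses* and $m\geq 1$ *lines*. Each line $e$ has a capacity $s_e>0$ and a susceptance $b_e>0$. Each bus $i$ has demand bounds $0\le\underline L_i\le\overline L_i$, a generation bound $\overline G_i\ge0$ and a cost $c_i\ge 0$. All data are rational.

A bus is a *generator* if $\overline G_i>0$ and a *load* if $\overline L_i>0$. The network is *flexible* if $\underline L_i=0$ for all $i$. The *type* of a line is the pair $(s_e,b_e)$. If there is only one type, the lines are *identical*, and we scale the type to $(1,1)$.

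### 2.2 Power Flow Equations

**Definition 2.** A *state* consists of a set of lines that are switched off and a phase angle $\Theta_i$ for each bus. The remaining lines are *closed*. The flow from $i$ to $j$ on a line $e=[ij]$ is $p_{ij}=b_e(\Theta_i-\Theta_j)$ if $e$ is closed, and $0$ otherwise. We require $|p_{ij}|\le s_e$. The *injection* at $i$ is $\pi_i=\sum_jp_{ij}$.

A *feasible solution* is a state together with values $0\le G_i\le\overline G_i$ and $\underline L_i\le L_i\le\overline L_i$ such that $\pi_i=G_i-L_i$ at every bus.

A flow on the closed lines comes from phase angles exactly when the values $p_e/b_e$, taken in the direction of traversal, sum to zero around every cycle of closed lines. We call this the *cycle law*.

### 2.3 The Switching Problems

**Definition 3.** FEAS asks whether a feasible solution exists. $\mathrm{MSF}(\mathcal N)$ is the maximum of $\sum_iL_i$ over all feasible solutions, and $\mathrm{OTS}(\mathcal N)$ is the minimum of $\sum_ic_iG_i$.

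An algorithm *approximates within* $\alpha\ge1$ if it returns a feasible solution whose value is within a factor $\alpha$ of the optimum. A flexible network always has the zero solution, so hardness for such networks does not stem from the hardness of FEAS.

### 2.4 Notational Conventions

Bus parameters that are not mentioned are $0$, and line parameters that are not mentioned are $1$. A building block touches the rest of a network only at buses called its *connectors*.

## 3 Cacti Networks

A *cactus* is a connected graph in which every line lies on at most one cycle. This section shows that FEAS on cacti is strongly NP-complete with two capacity values and polynomial with one. We begin with a variant of the choice network of [LGV14] that stores its number in path lengths.

**Definition 4 (choice network).** Let $x=a/d\in(0,1]$ be in lowest terms. The network $\mathrm{CN}(x)$ with connector $v$ is the cycle formed by

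- a line $[vl]$,
- a path of $a+d+1$ lines from $g$ to $l$, and
- a path of $d$ lines of capacity $2$ from $g$ to $v$.

We set $\overline G_g=3$ and $\underline L_l=\overline L_l=2$.

**Lemma 1.** The amounts of power that $\mathrm{CN}(x)$ can export at $v$ are exactly $x$ and $-1$.

*Proof.* Both lines at $l$ must carry one unit towards $l$. Hence $\Theta_g-\Theta_l=a+d+1$ and $\Theta_v-\Theta_l=1$, so $\Theta_g-\Theta_v=a+d$. If the whole path from $g$ to $v$ is closed, it carries $1+x$ and the export is $x$. Otherwise it carries nothing and the export is $-1$. Both cases respect all bounds. ∎

The next proof uses reciprocals of primes in the manner of Wojtczak [Woj18], who showed that Subset Sum over the rationals is strongly NP-complete.

**Theorem 1.** FEAS is strongly NP-complete on cacti of maximum degree 3, even if all susceptances are $1$, all capacities are $1$ or $2$, and all bus bounds lie in $\{0,2,3\}$.

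*Proof.* Once the switching is fixed, FEAS is a linear program, so the problem is in NP. We reduce from the NP-complete problem *Exact Cover by 3-Sets* [GJ79]. Given a family $\mathcal S$ of three-element subsets of a set $U$, it asks whether some subfamily partitions $U$.

Assign to the elements $u\in U$ the first $|U|$ primes $P_u$ greater than $\max\{6,|U|,|\mathcal S|\}$. These are polynomially bounded. Put
$$x_S=\sum_{u\in S}\frac1{P_u}<\frac12,\qquad w=\sum_{u\in U}\frac1{P_u}<1 .$$

Take a path, the *spine*, with one bus for each element followed by one bus for each set. Join the spine bus of $u$ to the connector of a copy of $\mathrm{CN}(1/P_u)$. Join the spine bus of $S$ to a new bus $t_S$, and join $t_S$ to the connectors of copies of $\mathrm{CN}(1)$ and $\mathrm{CN}(1-x_S)$. The result is a cactus of maximum degree 3. It has polynomial size because each denominator is a product of at most three of the primes.

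By Lemma 1, the flow from $t_S$ to the spine is one of $2-x_S$, $0$, $-x_S$ and $-2$. The capacity of that line leaves exactly the options $0$ and $-x_S$.

**Case 1: a feasible solution gives an exact cover.** Let $T$ consist of the sets that take the option $-x_S$. The flows into the spine sum to zero. If some element exported $-1$, their sum would be at most $w-1<0$. So every element $u$ exports $1/P_u$, and $\sum_{S\in T}x_S=w$.

Let $n_u$ be the number of sets of $T$ that contain $u$. Then $\sum_u(n_u-1)/P_u=0$. Multiplying by the product of the primes shows that $P_u$ divides $n_u-1$. Since $|n_u-1|<P_u$, we get $n_u=1$ for all $u$.

**Case 2: an exact cover gives a feasible solution.** Let each element $u$ export $1/P_u$. Let the sets of the cover take the option $-x_S$ and the others the option $0$. These amounts balance, and all flows along the spine lie in $[0,w]$. Every line outside the choice networks is a bridge, so the cycle law holds. ∎

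The reduction relies on a choice network that is forced to export power unless it imports some. With equal capacities, surplus power can always be withdrawn. To make this precise, put $h_i=\overline G_i-\underline L_i$, and call a state *admissible* if $\pi_i\le h_i$ for all $i$.

**Lemma 2.** A cactus with equal capacities has a feasible solution if and only if it has an admissible state.

*Proof.* The state of a feasible solution is admissible. For the converse, scale the capacities to $1$ and fix the switching of an admissible state. The admissible flows for this switching form a compact set. Choose one that minimizes $\sum_i|\pi_i|$.

If $\pi_i\ge\min\{0,h_i\}$ for all $i$, then $L_i=\underline L_i$ and $G_i=\pi_i+\underline L_i$ give a feasible solution. So suppose that $\pi_v<\min\{0,h_v\}$ for some $v$.

Each block $B$ of the graph of closed lines is a bridge or a cycle. Write $\pi^B_u$ for the net flow from $u$ into the lines of $B$.

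*Claim.* If $\pi_u^B<0$, then a change inside $B$ can raise $\pi^B_u$ by any sufficiently small $\delta>0$, while respecting the capacities and the cycle law. The only other values $\pi^B_z$ that change are positive ones, and they decrease in proportion to $\delta$.

For a bridge, reduce its flow. For a cycle, walk from $u$ in each direction until the first bus $z$ with $\pi_z^B>0$. The two walks share no line. The two flows out of $u$ have a negative sum and are each at least $-1$, so each is less than $1$. Along either walk the flow in the walking direction does not increase, so it stays below $1$. Add positive flows $\delta'$ and $\delta''$ along the two walks, with $\delta'+\delta''=\delta$, in the ratio that gives both walks the same additional angle drop. This proves the claim.

Apply the claim to a block with $\pi_v^B<0$. Whenever it lowers a value $\pi_z^B>0$, there are two possibilities. If $\pi_z>0$, we accept the decrease. If $\pi_z\le0$, then another block $B'$ has $\pi_z^{B'}<0$, and we apply the claim there to restore $\pi_z$.

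This process moves away from $v$ in the block tree, so it ends and uses no block twice. For small $\delta$ it raises $\pi_v$, lowers some positive injections and leaves the other injections unchanged. The new state is admissible and has smaller $\sum_i|\pi_i|$, a contradiction. ∎

**Theorem 2.** FEAS is solvable in polynomial time on cacti with equal capacities and arbitrary susceptances.

*Proof.* By Lemma 2 it suffices to decide whether an admissible state exists. Take a block $B$ of the network and a bus $v\in B$ such that no other bus of $B$ lies in another block. Let $y$ be the maximum net power that $B$ can deliver to $v$, over all states of $B$ with $\pi_i\le h_i$ for $i\neq v$. This value may be negative. If there is no such state, the network is infeasible.

To compute $y$, we solve one linear program with all lines of $B$ closed, and one for each choice of a single line to switch off. Further switching gains nothing, since the cycle law places no condition on a path.

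Now delete the buses of $B$ other than $v$, and replace $h_v$ by $h_v+y$. Since $B$ meets the rest only in $v$, this preserves the existence of an admissible state. Repeat until a single bus $v$ is left, and accept if $h_v\ge0$.

Each value $y$ is also the optimum of a linear program in the original data, namely the program for $B$ and the parts already absorbed into its buses other than $v$, under their best switching. Hence all numbers have polynomial length. ∎

## 4 Approximation Complexity

This section proves that the approximation exponent of MSF on flexible networks with identical lines is $2/5$ in $n$ and $1/3$ in $m$, unless P = NP. We first construct the crossing network, then give the reduction, and then the algorithm.

### 4.1 The Crossing Network

Fix an integer $q\ge2$ and let $W=q^2$. All lines in Sections 4.1 and 4.2 have type $(1,1)$.

**Definition 5 (cable).** A *cable* of length $\ell$ from $u$ to $v$ is a union of $W$ line-disjoint paths from $u$ to $v$, called *wires*, each with $\ell$ lines. Every bus must have the same position in $\{0,\dots,\ell\}$ on all wires that contain it. The connectors are $u$ and $v$. The cable is *plain* if the wires share no other bus. A *short cable* is a plain cable of length $2$, and a *long cable* is any cable of length $W$.

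To save buses we use the following *folded* long cable. Index the wires by $(y,z)\in\{1,\dots,q\}^2$. Each wire has its own buses at positions $1$ and $W-1$. At each position $2\le h\le W-2$ there are $q$ buses. Wire $(y,z)$ uses the $y$-th of them if $h$ is even and the $z$-th if $h$ is odd.

Every line determines its wire, so this is a cable. It has $2q^2+q(q^2-3)\le2q^3$ interior buses.

By conservation, the net flow from position $h$ to position $h+1$ of a cable does not depend on $h$. We call it the flow *through* the cable. The next lemma is a case of the Nash-Williams inequality [NW59].

**Lemma 3.** In a feasible solution, the flow $\varphi$ through a long cable from $u$ to $v$ satisfies $\varphi^2\le\varphi\,(\Theta_u-\Theta_v)$.

*Proof.* Every line, closed or not, satisfies $p_{ij}^2=p_{ij}(\Theta_i-\Theta_j)$. Summing over the cable and using conservation gives $\sum p_{ij}^2=\varphi(\Theta_u-\Theta_v)$. There are $W$ lines between two consecutive positions, and by Cauchy–Schwarz they contribute at least $\varphi^2/W$ to this sum. There are $W$ such layers. ∎

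**Definition 6 (crossing network).** The crossing network has buses $u_i,x_i,v_i$ for each *column* $1\le i\le W$, joined by single lines $[u_ix_i]$ and $[x_iv_i]$ called *rungs*. For $i<W$ it has long cables from $u_i$ to $u_{i+1}$ and from $v_i$ to $v_{i+1}$, and a short cable from $x_i$ to $x_{i+1}$. Its connectors are the *outer pair* $\{u_1,v_W\}$ and the *inner pair* $\{x_1,x_W\}$.

```
 (*) u1 ====== u2 ====== ... ====== uW
     |         |                    |
 (*) x1 ------ x2 ------ ... ------ xW (*)
     |         |                    |
     v1 ====== v2 ====== ... ====== vW (*)
```
*Figure 1: The crossing network, with long cables (=), short cables (-) and starred connectors.*

The idea is that a large flow along an outer row needs a large angle drop from column to column. Wherever the middle row is connected, it keeps that drop small. We write $I(w)$ for the net power that enters the crossing network at a connector $w$. The four values $I(w)$ sum to zero.

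**Lemma 4.**

1. For either pair of connectors, and in either direction, the crossing network has a state that carries $W$ units from one connector of the pair to the other, with zero injection at all other buses.
2. In every feasible solution of a network that contains the crossing network, one of the two pairs has $|I(w)|\le20$ at both of its connectors.

*Proof.* (1) For the inner pair, close exactly the short cables and send one unit along each wire.

For the outer pair, close all rungs, $W-i$ wires from $u_i$ to $u_{i+1}$, and $i$ wires from $v_i$ to $v_{i+1}$. Switch off everything else. Set
$$\Theta_{u_i}=-iW,\qquad \Theta_{x_i}=-iW-1,\qquad \Theta_{v_i}=-iW-2,$$
and let the angle fall by $1$ per position inside the long cables. Every closed line then carries one unit. With $W$ units entering at $u_1$ and leaving at $v_W$, the bus $u_i$ receives and sends $W-i+1$ units, $x_i$ receives and sends one, and $v_i$ receives and sends $i$. Negating the angles reverses the direction.

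(2) Call a short cable *intact* if one of its wires has both lines closed. The angles at the ends of an intact short cable differ by at most $2$. A short cable that is not intact carries no flow.

Let $J$ be an interval of columns such that all short cables between them are intact. We claim that
$$\Big|\sum_{i\in J}p_{u_ix_i}\Big|\le10\qquad\text{and}\qquad\Big|\sum_{i\in J}p_{v_ix_i}\Big|\le10. \tag{1}$$

By symmetry it suffices to prove the first inequality. Let $i_1<\dots<i_r$ be the columns of $J$ whose upper rung is closed. If $r\le2$, the capacities give the bound. Otherwise let $\varphi_i$ be the flow through the cable from $u_i$ to $u_{i+1}$.

Consider consecutive members $i<j$ of the list, and put $d=j-i$. No bus $u_h$ with $i<h<j$ is a connector or has a closed rung, so $\varphi_i=\dots=\varphi_{j-1}$. The two closed rungs and the intact short cables give
$$|\Theta_{u_i}-\Theta_{u_j}|\le2+2d\le4d.$$
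Summing Lemma 3 over the $d$ long cables gives $d\varphi_i^2\le4d|\varphi_i|$, so $|\varphi_i|=|\varphi_{j-1}|\le4$.

By conservation, the upper rungs strictly between columns $i_1$ and $i_r$ carry a total of $\varphi_{i_1}-\varphi_{i_r-1}$. This has absolute value at most $8$. The rungs in columns $i_1$ and $i_r$ add at most $2$, which proves (1).

Suppose first that all short cables are intact. Conservation over the upper row gives $I(u_1)=\sum_ip_{u_ix_i}$, and likewise $I(v_W)=\sum_ip_{v_ix_i}$. By (1), the outer pair has the required property.

Otherwise let $J$ run from column $1$ to the first short cable that is not intact. That cable carries no flow, and $W\notin J$. Hence
$$I(x_1)=-\sum_{i\in J}(p_{u_ix_i}+p_{v_ix_i}),$$
and (1) gives $|I(x_1)|\le20$. The same argument from the other end gives $|I(x_W)|\le20$. ∎

The crossing network has
$$2(W-1)W^2+2W(W-1)+2W=2W^3$$
lines. If its long cables are folded, it has at most $4q^3(W-1)+W(W-1)+3W\le5q^5$ buses.

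### 4.2 The Reduction

A path in a drawn graph is *noncrossing* if no two of its edges cross. Kratochvíl, Lubiw and Nešetřil [KLN91] proved that deciding whether two vertices are joined by a noncrossing path is NP-complete. We include a short proof of the form that we need.

We start from *Monotone 3-SAT*, which is NP-complete [GJ79]. Here each clause has at most three literals, and these are either all positive or all negative.

**Lemma 5.** From an instance $F$ of Monotone 3-SAT one can construct in polynomial time a polygonal drawing of a connected multigraph, with distinct vertices $g$ and $l$, that has a noncrossing $g$–$l$ path if and only if $F$ is satisfiable. The edges are simple arcs. They meet only in common endpoints and in polynomially many proper crossings, each of which involves exactly two edges.

*Proof.* Let the variables be $y_1,\dots,y_r$, and number the clauses $1,\dots,t$ with the positive clauses first. Clause $j$ gets vertices $\alpha_j=(-1,10j)$ and $\beta_j=(2r+1,10j)$.

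Each literal of clause $j$ gets a *track* at its own height $\eta\in\{10j,10j+1,10j+2\}$. The track has vertices $(2i,\eta)$ for $0\le i\le r$, and straight edges join its left and right ends to $\alpha_j$ and $\beta_j$. For each variable $y_i$, the vertices $(2i-2,\eta)$ and $(2i,\eta)$ are joined by two edges:

- an *up edge*, with one bend at $(2i-1,\eta+7)$;
- a *down edge*, with one bend at $(2i-1,\eta-7)$.

On the track of a literal $y_i$ we omit the down edge of $y_i$. On the track of $\neg y_i$ we omit the up edge of $y_i$.

For $j<t$, add the straight edge $\beta_j\beta_{j+1}$ if $j$ is odd and $\alpha_j\alpha_{j+1}$ if $j$ is even. Let $g=\alpha_1$. Let $l=\beta_t$ if $t$ is odd and $l=\alpha_t$ otherwise. A simple $g$–$l$ path then follows one track in each clause, and takes one edge for each variable on that track.

The only crossings are between an up edge at height $\eta$ and a down edge of the same variable at a height $\eta'$ with $0<\eta'-\eta<14$. Such edges cross twice. The difference $14$ does not occur, and edges of the same variable and the same kind are disjoint. So the drawing has the stated form. Heights in consecutive clauses differ by between $8$ and $12$. Hence every up edge of $y_i$ in clause $j$ crosses every down edge of $y_i$ in clause $j+1$.

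Given a satisfying assignment, follow the track of a true literal in each clause. Take up edges for true variables and down edges for false ones. This path is noncrossing.

Conversely, if a noncrossing path takes an up edge of $y_i$ in some clause, it does so in all later clauses. Set $y_i$ true exactly when the path takes an up edge of $y_i$ in some positive clause. The literal of the chosen track is then true in every clause. ∎

**Theorem 3.** For every fixed $0<\epsilon<1/3$, it is NP-hard to approximate MSF within $n^{2/5-\epsilon}$, and NP-hard to approximate it within $m^{1/3-\epsilon}$. This holds for flexible networks with identical lines, one generator and one load.

*Proof.* Take the drawing of Lemma 5. Its crossings cut the edges into *pieces*. Let $K$ be the total number of vertices, crossings and pieces. We build a network $\mathcal N_{F,W}$ as follows.

- Each vertex becomes a bus.
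- Each piece becomes a short cable.
- Each crossing becomes a crossing network. The two adjacent pieces of one edge are attached to the two inner connectors, and those of the other edge to the two outer connectors.

Finally we set $\overline G_g=\overline L_l=W$.

**Case 1: if $F$ is satisfiable, then $\mathrm{MSF}(\mathcal N_{F,W})=W$.** A noncrossing $g$–$l$ path passes through each crossing at most once. It therefore corresponds to a chain of short cables and crossing networks in which consecutive members share one bus and all other members are disjoint.

Send $W$ units through each member, using Lemma 4(1) for the crossing networks. Shift the angles of each member so that they agree at the shared buses, and switch off all lines outside the chain. This serves the load $W$, which is the maximum possible.

**Case 2: if $F$ is unsatisfiable, then $\mathrm{MSF}(\mathcal N_{F,W})\le80K$.** Fix a feasible solution. At each crossing, choose a pair of connectors as in Lemma 4(2), and call the edge attached to that pair *blocked*.

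Orient an edge $e$ with $\kappa_e$ crossings, and let $f_0,\dots,f_{\kappa_e}$ be the flows through its successive pieces. The difference $f_{h-1}-f_h$ is the sum of $I$ over one pair of connectors. The sums over the two pairs are opposite, and one of them has absolute value at most $40$. Therefore $|f_{h-1}-f_h|\le40$, and
$$|f_0-f_{\kappa_e}|\le40\kappa_e. \tag{2}$$
If $e$ is blocked, then $|f_{h-1}|,|f_h|\le20$ for some $h$, and so
$$|f_0|,\ |f_{\kappa_e}|\le40\kappa_e. \tag{3}$$

Let $U$ be the set of vertices of the drawing that can be reached from $g$ along unblocked edges. No two unblocked edges cross, so $l\notin U$ by Lemma 5. The injections at the vertices of $U$ thus sum to $G_g=L_l$.

An edge with both ends in $U$ contributes $f_0-f_{\kappa_e}$ to this sum. An edge with exactly one end in $U$ is blocked and contributes $f_0$ or $-f_{\kappa_e}$. Each crossing lies on two edges, so (2) and (3) give
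$$L_l\le40\sum_e\kappa_e\le80K.$$

**Choice of $W$.** Use folded long cables, so that $m\le2KW^3$ and $n\le5KW^{5/2}$. Take $q=(400K)^{\lceil1/\epsilon\rceil}$. The construction is polynomial for fixed $\epsilon$, and $W^\epsilon\ge(400K)^2$. Hence
$$\max\{n^{2/5-\epsilon},\,m^{1/3-\epsilon}\}\le5KW^{1-\epsilon}<\frac{W}{80K}.$$
An algorithm with either guarantee serves more than $80K$ exactly when $F$ is satisfiable. ∎

The bus degrees in this reduction grow with $W$, and large degrees cannot be avoided. With identical lines, one generator and one load, a single path already approximates the MSF of a flexible network within the degree of the generator.

### 4.3 A Matching Algorithm

The algorithm repeatedly switches off the most heavily loaded line. This idea and its analysis by energy come from Christiano et al. [CKM+11], who used them to approximate ordinary maximum flows. The bound in terms of $n$ also uses the sparsity of acyclic flows in simple graphs, as in Karger and Levine [KL98].

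**Theorem 4.** On flexible networks whose capacities and susceptances all lie in $[1,\sigma]$, MSF can be approximated within $5\sigma^2\min\{n^{2/5},m^{1/3}\}$ in polynomial time.

*Proof.* A *transport* is a triple $(p,G,L)$ that satisfies conservation and the bus bounds. It need not satisfy the capacities or the cycle law. Its *value* is $\sum_iL_i$, and its *energy* is $\mathcal E(p)=\sum_ep_e^2/b_e$.

Compute the maximum value $k$ of a transport with $|p_e|\le1$ on all lines. Dividing a feasible solution by $\sigma$ shows that $\mathrm{MSF}(\mathcal N)\le\sigma k$. We may assume $k>0$. Let $f$ be the flow of a maximum transport without directed cycles, and put $\mu=\sum_e|f_e|$. Then
$$\mu\le\min\{m,\ 2n\sqrt k\}. \tag{4}$$

The first bound is immediate. For the second, number the buses in a topological order of $f$. At most $k$ units leave each initial segment of this order, so $\sum_{[ij]}|f_{ij}|\,|i-j|\le nk$. The lines with $|i-j|>\sqrt k$ therefore contribute at most $n\sqrt k$ to $\mu$. Since the graph is simple, there are at most $n\sqrt k$ other lines, and each contributes at most $1$.

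*The algorithm.* Let $T=\lfloor k/2\rfloor$ and $S_0=\emptyset$. For $j=0,\dots,T$:

1. Find a transport of minimum energy among those of value $k/2$ that have no flow on $S_j$. Call its flow $p^j$.
2. Put $\rho_j=\max_e|p^j_e|$, and obtain $S_{j+1}$ by adding to $S_j$ a line that attains this maximum.

Choose $j$ with the smallest $\rho_j$, and call this value $\rho$. Switch off $S_j$ and return the $j$-th transport divided by $\max\{1,\rho\}$.

Step 1 is a convex quadratic program with rational data, which can be solved exactly in polynomial time [KTK80]. We stop early if $\rho_j\le1$. Every other round adds a new line to $S_j$, so there are at most $m+1$ rounds.

*Feasibility.* Decompose the maximum transport into paths from generators to loads, allowing paths without lines. Their weights sum to $k$, and the paths through any one line have total weight at most $1$. Drop the paths that meet $S_j$. Since $|S_j|\le k/2$, the remaining weight is at least $k/2$, and we scale it down to exactly $k/2$. Thus the program in Step 1 is feasible, and
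$$\mathcal E(p^j)\le\sum_ef_e^2\le\mu. \tag{5}$$

Adding a circulation that avoids $S_j$ cannot lower the energy of $p^j$. Hence $p^j$ obeys the cycle law outside $S_j$ and comes from phase angles. In particular it has no directed cycle, so $\rho_j\le k/2$. The final division enforces the capacities, and it preserves the bus bounds because the network is flexible.

*The guarantee.* If $\rho\le1$, we serve $k/2$ and the ratio is at most $2\sigma$. Suppose that $\rho>1$. Then all rounds were performed, $k\ge2\rho>2$, and $T\ge k/4$.

The feasible sets of the programs are convex and nested. The first-order optimality condition for $p^j$ therefore gives
$$\mathcal E(p^{j+1})\ge\mathcal E(p^j)+\mathcal E(p^{j+1}-p^j)\ge\mathcal E(p^j)+\rho_j^2/\sigma .$$
The last step holds because $p^{j+1}$ vanishes on a line where $|p^j_e|=\rho_j$. Summing over $j<T$ and using (5) yields $\rho^2\le4\sigma\mu/k$. With (4) and $k\ge2\rho$, this gives
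$$\rho^3\le2\sigma m\qquad\text{and}\qquad\rho^{5/2}\le6\sigma n .$$
We serve $k/(2\rho)$, so the ratio is at most $2\sigma\rho\le5\sigma^2\min\{m^{1/3},n^{2/5}\}$. ∎

## 5 Planar Networks

This section shows that the reduction can be made planar. The folded cables must be given up, and the exponent of $n$ drops from $2/5$ to $1/3$. The algorithm improves by the same amount.

**Theorem 5.** On flexible planar networks with identical lines, MSF can be approximated within $O(n^{1/3})$ in polynomial time. For every fixed $0<\epsilon<1/3$, approximating it within $n^{1/3-\epsilon}$ is NP-hard on these networks, even with one generator and one load.

*Proof.* A planar network has $m\le3n$, so Theorem 4 gives the upper bound.

For the lower bound, build $\mathcal N_{F,W}$ with plain long cables. Each crossing network is then a $3\times W$ grid in which the horizontal edges are replaced by parallel paths. It is planar, and its connectors lie on the outer face in the cyclic order $u_1,x_W,v_W,x_1$.

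The outer and inner pairs alternate in this order, just as the pieces of two edges alternate around a crossing. We can therefore draw each crossing network in a small disc around its crossing and attach the four pieces in cyclic order. The resulting network is planar.

Cases 1 and 2 in the proof of Theorem 3 hold for any long cables. The network is connected, so $n\le m+1\le3KW^3$. The same choice of $q$ gives $n^{1/3-\epsilon}\le5KW^{1-\epsilon}<W/(80K)$. ∎

If the demand is fixed and all generation costs lie in $[1,\gamma]$, then every feasible solution approximates OTS within $\gamma$. This trivial guarantee is optimal unless P = NP, even when a feasible solution is known. The proof uses the encoding of MSF into OTS from [LGV14].

**Corollary 1.** Fix a rational $\gamma>1$ and $0<\epsilon<\gamma-1$. It is NP-hard to approximate OTS within $\gamma-\epsilon$ on planar networks with identical lines, one load of fixed demand, and two generators of costs $1$ and $\gamma$. This holds even if switching off all lines is feasible.

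*Proof.* Take the planar network $\mathcal N_{F,W}$ with $W=q^2>80K\gamma/\epsilon$. Give $g$ the cost $1$, fix the demand of $l$ at $W$, and place at $l$ a generator with bound $W$ and cost $\gamma$. This generator can serve the whole demand with all lines off.

The optimal cost is $\gamma W-(\gamma-1)\,\mathrm{MSF}(\mathcal N_{F,W})$. It equals $W$ if $F$ is satisfiable. Otherwise it is at least $\gamma W-80K\gamma>(\gamma-\epsilon)W$. ∎
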